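\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{sp}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Regret Analysis for Infinite-Horizon Reinforcement Learning with Multinomial Logistic Transitions}
\author{Claude}
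\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit model-based learning of infinite-horizon Markov decision processes (MDPs) whose transitions follow a $d$-dimensional multinomial logistic (MNL) model. Park, Kwon, and Lee showed that their algorithm \texttt{UCMNLK} has regret $\tO(dD\sqrt T+\kappa^{-1}d^2D)$ over $T$ steps of an average-reward MDP of diameter $D$, and $\tO((d\sqrt T+\kappa^{-1}d^2)/(1-\gamma)^2)$ in a $\gamma$-discounted MDP. Here, $\kappa$ is a curvature parameter of the model. We give a short proof of both bounds for the same algorithm, assumptions, and parameters. The hardest ingredient is a $\kappa$-free confidence ellipsoid for an online Newton estimator, whose existing proofs go through Gaussian mixtures of MNL models. We obtain it by completing a square and normalizing a finite sum. Beyond elementary calculus, linear algebra, and probability, the proof uses only the inequalities of Ville and Azuma--Hoeffding.
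\end{abstract}

\section{Introduction}

Function approximation lets a reinforcement learning (RL) algorithm pay for the dimension of a model instead of the number of states and actions. The multinomial logistic (MNL) transition model of \citet{hwang23} is a natural non-linear example, since each parameter value defines a valid transition function. The first regret bound for this model scaled with $\kappa^{-1}$, which can be exponential in the norm of the parameter. For finite-horizon MDPs, \citet{cho24} and \citet{li24} moved $\kappa^{-1}$ to a lower-order term. \citet{park24} obtained such guarantees for infinite-horizon MDPs with their algorithm \texttt{UCMNLK}.

These three papers depend on a confidence ellipsoid for the online estimator of \citet{zhang23} and \citet{lee24}. The error of this estimator is controlled by losses evaluated \emph{after} each update. The updated estimate has already seen the outcome on which it is scored, so martingale concentration does not apply directly. The established remedy is to compare it with an average of MNL models over a Gaussian distribution on the parameter. One must then bound the loss of this mixture against both the true parameter and the updated estimate.

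The simplest versions of this argument that we know are due to \citet{lee25} and, for generalized linear models, \citet{zhang25}. They settle the first comparison by Ville's inequality. The second still requires a Gaussian change of measure, a self-concordance bound at unbounded parameters, and estimates of Gaussian moments. Recent work continues to use this route \citep{boudart26,he26,lee26}.

\paragraph{Our Contributions}
We prove the regret upper bounds of \citet{park24} from first principles, as Theorems~\ref{thm:average} and~\ref{thm:discounted}. Table~\ref{tab:compare} lists what changes.

\begin{table}[h!]
\caption{Ingredients of the Regret Analysis of \texttt{UCMNLK}}\label{tab:compare}
\begin{center}\small
\begin{tabular}{p{0.19\textwidth}|p{0.41\textwidth}|p{0.29\textwidth}}
\toprule
{\bf Step} & {\bf Existing Proofs} & {\bf This Paper}\\
\midrule
Confidence ellipsoid & Gaussian mixture and a bound on its excess loss \citep{lee25,zhang25} & Normalizing a finite sum (Lemma~\ref{lem:ellipsoid})\\
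\midrule
Cumulative error & Recentered features, Taylor expansions, and three potential sums \citep{park24} & Two cases and one potential sum (Lemma~\ref{lem:error})\\
\midrule
Gain and span & Bias function, a lemma of \citet{wei20}, and a non-stationary policy \citep{park24} & One supermartingale (Lemma~\ref{lem:super})\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{itemize}
\item We remove the Gaussian mixture. In one step, the squared estimation error grows by at most a multiple of a log-likelihood ratio plus a squared gradient norm. After exponentiation, the likelihood ratio turns an expectation under the true model into one under the estimated model. Under the estimated model, the second moment of the gradient is exactly the Hessian, so the usual log-determinant potential finishes the proof. As a by-product, the regularization parameter no longer has to grow with $d$.
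\item We bound the cumulative estimation error with the same potential. If the uncertainty at a time step is small, then the relevant Hessians agree up to a constant factor. If it is large, then the trivial bound on total variation distance suffices.
\item We derive optimism, the span bound, and the comparison with the optimal average reward from one Bellman inequality.
\end{itemize}

We do not revisit the lower bounds of \citet{park24}. Appendix~\ref{app:related} records the origins of the ideas that we reuse.

\section{Preliminaries}

\paragraph{Notations}
We write $\|x\|_A=\sqrt{x^\top Ax}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The span of a function $V$ is $\spn(V)=\max V-\min V$. We use the following two facts, where $\delta\in(0,1)$ and $(\cF_t)$ is a filtration.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville39}. If $(M_t)_{t\ge0}$ is a nonnegative martingale with $M_0=1$, then with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$.
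\item \emph{The Azuma--Hoeffding inequality} \citep{hoeffding63}. If each $X_t$ is $\cF_{t+1}$-measurable and lies in a fixed interval of length $R$, then $\sum_{t=1}^T(X_t-\E[X_t\mid\cF_t])\le R\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\subsection{Infinite-Horizon Average-Reward MDP}

An MDP has a finite state space $\cS$, a finite action space $\cA$, a known reward function $r:\cS\times\cA\to[0,1]$, and unknown transition probabilities $p^*_{s,a,s'}$. At time $t$, the learner sees $s_t$, plays $a_t$, earns $r_t=r(s_t,a_t)$, and moves to $s_{t+1}\sim p^*_{s_t,a_t,\cdot}$. Let $\cF_t=\sigma(s_1,a_1,\ldots,s_t,a_t)$ and $PV(s,a)=\sum_{s'}p^*_{s,a,s'}V(s')$.

The MDP has diameter at most $D\ge1$ if, for all $s\ne s'$, some policy leads from $s$ to $s'$ in at most $D$ steps in expectation. In this case, the optimal average reward $J^*=\max_\pi\liminf_{n\to\infty}\E_\pi[\sum_{t=1}^nr_t]/n$ is the same for all initial states, and we define
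\[
\regret(T)=\sum_{t=1}^T(J^*-r_t).
\]

\subsection{Discounted-Reward MDP}

Fix $\gamma\in[0,1)$. For a history-dependent policy $\pi$, let $V_t^\pi(s_t)$ be the conditional expectation of $\sum_{i\ge0}\gamma^ir_{t+i}$ given the history up to $s_t$. Let $V^*(s)$ be the largest expected discounted reward attainable from $s$. As in \citet{zhou21} and \citet{park24}, the regret is
\[
\regret(\pi,T)=\sum_{t=1}^T\left(V^*(s_t)-V_t^\pi(s_t)\right).
\]

\subsection{Multinomial Logistic Model}

Each pair $(s,a)$ has a known set $\cS_{s,a}$ of reachable states and known features $\varphi(s,a,s')\in\mathbb R^d$. For $s'\in\cS_{s,a}$, put
\begin{equation}\label{eq:model}
p(s'\mid s,a,\theta)=\frac{\exp(\varphi(s,a,s')^\top\theta)}{\sum_{s''\in\cS_{s,a}}\exp(\varphi(s,a,s'')^\top\theta)}.
\end{equation}
We suppose that $p^*_{s,a,s'}=p(s'\mid s,a,\theta^*)$ for an unknown transition core $\theta^*$. Let $\cS_t=\cS_{s_t,a_t}$ and $\cU=\max_{s,a}|\cS_{s,a}|$. We take $\cU\ge2$, since otherwise the transitions are known. The following assumptions are those of \citet{park24}, and they are in force throughout.

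\begin{assumption}\label{ass:bounded}
All features satisfy $\|\varphi(s,a,s')\|_2\le L_\varphi$, and $\theta^*\in\Theta:=\{\theta:\|\theta\|_2\le L_\theta\}$.
\end{assumption}
\begin{assumption}\label{ass:kappa}
For some $\kappa\in(0,1)$, we have $p(s'\mid s_t,a_t,\theta)\,p(s''\mid s_t,a_t,\theta)\ge\kappa$ whenever $t\le T$, $s',s''\in\cS_t$, and $\theta\in\Theta$.
\end{assumption}
\begin{assumption}\label{ass:zero}
Each $\cS_{s,a}$ contains a state $s'$ with $\varphi(s,a,s')=0$.
\end{assumption}

When $(s,a)$ is fixed, we write $p_\theta$ for the distribution \eqref{eq:model} and view $\varphi=\varphi(s,a,\cdot)$ as a random vector on $\cS_{s,a}$. Expectation and variance under $p_\theta$ are denoted by $\E_\theta$ and $\Var_\theta$. Let
\[
\mu(\theta)=\E_\theta[\varphi],\qquad H(\theta)=\E_\theta\left[(\varphi-\mu(\theta))(\varphi-\mu(\theta))^\top\right].
\]
For any positive definite matrix $A$, we then have
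\begin{equation}\label{eq:fisher}
\E_\theta\|\varphi-\mu(\theta)\|_{A^{-1}}^2=\tr(A^{-1}H(\theta)).
\end{equation}
For the pair $(s_t,a_t)$, we write $p_{t,\theta}$, $\varphi_t$, $\mu_t$, and $H_t$.

\section{Algorithm and Regret Bounds}

This section recalls \texttt{UCMNLK}, states its guarantees, and lists the lemmas behind them. Complete proofs are in Appendices~\ref{app:confidence}--\ref{app:analysis}.

\subsection{Confidence Polytope for the True Transition Function}\label{sec:confidence}

The loss at time $t$ is the convex function $\ell_t(\theta)=-\log p_{t,\theta}(s_{t+1})$, for which
\[
\nabla\ell_t(\theta)=\mu_t(\theta)-\varphi_t(s_{t+1}),\qquad\nabla^2\ell_t(\theta)=H_t(\theta).
\]
The estimator starts from $\hth_1=0$ and $\Sigma_1=\lambda I_d$, and it evolves by
\begin{equation}\label{eq:update}
\begin{aligned}
\hth_{t+1}&=\argmin_{\theta\in\Theta}\left\{\nabla\ell_t(\hth_t)^\top(\theta-\hth_t)+\frac1{2\eta}\|\theta-\hth_t\|^2_{\Sigma_t+\eta H_t(\hth_t)}\right\},\\
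\Sigma_{t+1}&=\Sigma_t+H_t(\hth_{t+1}).
\end{aligned}
\end{equation}
Throughout, we fix $\delta\in(0,1)$ and assume that
\begin{equation}\label{eq:parameters}
\eta=\tfrac12\log\cU+L_\theta L_\varphi+1,\qquad\lambda\ge16\eta L_\varphi^2(1+L_\theta L_\varphi).
\end{equation}
For $t\ge0$, define
\[
\Gamma_t=d\log\left(1+\frac{tL_\varphi^2}{d\lambda}\right),\qquad
b_t=\sqrt{\lambda L_\theta^2+2\eta\log(1/\delta)+4\eta^2\Gamma_t}.
\]

\begin{lemma}\label{lem:ellipsoid}
Let $\cG$ be the event that $\|\hth_{t+1}-\theta^*\|_{\Sigma_{t+1}}\le b_t$ for all $t\ge0$. Then $\mathbb P(\cG)\ge1-\delta$.
\end{lemma}

Let $(\beta_t)_{t\ge1}$ be any deterministic nondecreasing sequence with $\beta_t\ge b_t$. The confidence polytope $\cP_t$ consists of all $p$ such that, for every $(s,a)$, the vector $(p_{s,a,s'})_{s'\in\cS_{s,a}}$ is a probability distribution within $\ell_1$-distance $B^{1,t}_{s,a}+B^{2,t}_{s,a}$ of $p(\cdot\mid s,a,\hth_t)$. Here,
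\[
B^{1,t}_{s,a}=\beta_t\,\E_{\hth_t}\|\varphi-\mu(\hth_t)\|_{\Sigma_t^{-1}},\qquad
B^{2,t}_{s,a}=3\beta_t^2\max_{s'\in\cS_{s,a}}\|\varphi(s,a,s')\|^2_{\Sigma_t^{-1}}.
\]

\begin{lemma}\label{lem:polytope}
On $\cG$, we have $p^*\in\cP_t$ for all $t\ge1$.
\end{lemma}

\subsection{Algorithm Description of \texttt{UCMNLK}}

The algorithm takes a discount factor $\gamma\in[0,1)$ and a number of rounds $N$. It works in episodes, the first of which begins at $t_1=1$. Episode $k$ proceeds as follows.
\begin{enumerate}
\item \emph{Planning.} Starting from $Q^{(0)}\equiv1/(1-\gamma)$, compute $Q_k=\cL_k^NQ^{(0)}$, where
\[
(\cL_kQ)(s,a)=r(s,a)+\gamma\max_{p\in\cP_{t_k}}\sum_{s'\in\cS_{s,a}}p_{s,a,s'}\max_{a'}Q(s',a').
\]
\item \emph{Execution.} While $\det\Sigma_t\le2\det\Sigma_{t_k}$, play $a_t\in\argmax_aQ_k(s_t,a)$ with a fixed tie-breaking rule, observe $s_{t+1}$, apply \eqref{eq:update}, and increase $t$. The first time at which the condition fails is $t_{k+1}$.
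\end{enumerate}

\paragraph{The Original Tuning}
\citet{park24} choose $\eta$ as in \eqref{eq:parameters}, together with
\[
\lambda\ge\lambda_0:=84\sqrt2\,(L_\theta L_\varphi^3+dL_\varphi^2)\eta,\qquad
\beta_t=f(L_\theta,L_\varphi)\sqrt d\,\Lambda_t^2,
\]
where $\Lambda_t=\log(\cU t/\delta)$ and $f$ is a suitable polynomial. Every such $\lambda$ satisfies \eqref{eq:parameters}. Their proof absorbs $\lambda L_\theta^2$ into $\beta_t^2$, so it takes $\lambda$ to be of the order of $\lambda_0$, and we read their statement in the same way.\footnote{Some upper restriction is necessary. If $\lambda\ge2TL_\varphi^2$, then $\Gamma_T<\log2$, so by Lemma~\ref{lem:potential} the first episode lasts through time $T$ and the policy ignores the data. Our explicit bounds hold for every $\lambda$ in \eqref{eq:parameters} and all radii $\beta_t\ge b_t$ as above.} We call this choice the \emph{original tuning}.

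Under this tuning, $\Lambda_t\ge\log2$, $\eta=O((1+L_\theta L_\varphi)\Lambda_t)$, and $\Gamma_t\le d\log(1+t)\le d\Lambda_t$. Hence $b_t^2=O((1+L_\theta L_\varphi)^4d\Lambda_t^3)$, and $\beta_t\ge b_t$ holds with $f=C(1+L_\theta L_\varphi)^2$ for an absolute constant $C$. The explicit squared radius in their Appendix~B.2 also dominates $b_t^2$ term by term, so it is covered too.

Both regret bounds are expressed through
\[
E_T=(1+2\Gamma_T)+\sqrt{T\log(1/\delta)/2}+4\beta_T\sqrt{T\Gamma_T}+64\kappa^{-1}\beta_T^2\Gamma_T.
\]
The original tuning gives $E_T=\tO(F\cdot(d\sqrt T+\kappa^{-1}d^2))$. Here, $F=1+f^2$ is a polynomial in $(L_\theta,L_\varphi)$, and $\tO$ omits factors logarithmic in $T$, $\cU$, and $1/\delta$.

\begin{theorem}[{\bf Average-Reward}]\label{thm:average}
Suppose that the MDP has diameter at most $D$. With probability at least $1-2\delta$, \texttt{UCMNLK} satisfies
\[
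\regret(T)\le DE_T+(1-\gamma)DT+T\gamma^N.
\]
In particular, under the original tuning with $\gamma=1-\sqrt{d/(DT)}$ and $N\ge\sqrt{DT/d}\,\log(\sqrt T/(dD))$,
\[
\regret(T)=\tO\left(F\cdot\left(dD\sqrt T+\kappa^{-1}d^2D\right)\right).
\]
\end{theorem}

\begin{theorem}[{\bf Discounted-Reward}]\label{thm:discounted}
Let $\pi$ be the policy followed by \texttt{UCMNLK} in an MDP with discount factor $\gamma$. With probability at least $1-2\delta$,
\[
\regret(\pi,T)\le\frac{2E_T}{(1-\gamma)^2}+\frac{T\gamma^N}{1-\gamma}.
\]
In particular, under the original tuning with $N\ge\log(\sqrt T/d)/(1-\gamma)$,
\[
\regret(\pi,T)=\tO\left(F\cdot(1-\gamma)^{-2}\left(d\sqrt T+\kappa^{-1}d^2\right)\right).
\]
\end{theorem}

\subsection{Regret Analysis of \texttt{UCMNLK}}\label{sec:analysis}

Let $V_k(s)=\max_aQ_k(s,a)$, and let $K_T$ be the number of episodes begun by time $T$. For a time $t$ in episode $k$, the estimation error is
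\[
\varepsilon_t=\max_{p\in\cP_{t_k}}\frac12\sum_{s'\in\cS_t}\left|p_{s_t,a_t,s'}-p^*_{s_t,a_t,s'}\right|.
\]
The first lemma describes the output of the planning phase.

\begin{lemma}\label{lem:planning}
We always have $0\le V_k\le1/(1-\gamma)$. On $\cG$, we also have
\begin{align}
V_k(s)&\ge r(s,a)+\gamma PV_k(s,a)&&\text{for all }(s,a),\label{eq:super}\\
V_k(s_t)&\le r_t+\gamma PV_k(s_t,a_t)+\spn(V_k)\,\varepsilon_t+\gamma^N&&\text{for all $t$ in episode $k$}.\label{eq:sub}
\end{align}
\end{lemma}

Inequality \eqref{eq:super} alone yields optimism and the span bound.

\begin{lemma}\label{lem:super}
Any function $V:\cS\to[0,1/(1-\gamma)]$ satisfying \eqref{eq:super} has $V\ge V^*$. If the diameter is at most $D$, then also $J^*\le(1-\gamma)\max V$ and $\spn(V)\le D$.
\end{lemma}

The last lemma is the only place where Assumptions~\ref{ass:kappa} and~\ref{ass:zero} are used.

\begin{lemma}\label{lem:error}
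We always have $K_T\le1+2\Gamma_T$. On $\cG$,
\[
\sum_{t=1}^T\varepsilon_t\le4\beta_T\sqrt{T\Gamma_T}+64\kappa^{-1}\beta_T^2\Gamma_T.
\]
\end{lemma}

Each theorem follows by summing \eqref{eq:sub} over time. This produces a telescoping sum in each episode, a martingale, and the cumulative estimation error, which together account for $E_T$.

\section{Conclusion}

We have given a self-contained proof of the average-reward and discounted-reward regret bounds of \texttt{UCMNLK}. The main simplification is Lemma~\ref{lem:ellipsoid}, where the usual Gaussian mixture is replaced by a reweighting of the estimator's own prediction. The proof of that lemma only needs the features to be known before the outcome is drawn. It therefore applies to the same estimator in MNL bandits and finite-horizon MDPs.

\appendix

\section{Related Work}\label{app:related}

The citations here give credit for ideas. None of the cited results is assumed in our proofs.

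\paragraph{Online Confidence Sets for Logistic Models}
\citet{faury22} analyzed an online estimator for binary outcomes, and \citet{zhang23} introduced the update \eqref{eq:update} and its mixture analysis. Inequality \eqref{eq:lookahead} below is their deterministic starting point, in the form also used by \citet{lee24}. The curvature bound in Lemma~\ref{lem:softmax}(iii) is due to \citet{jezequel21}, and the scalar inequality by which we prove it is familiar from logistic bandits \citep{abeille21}. Ville's inequality was applied to likelihood ratios for this estimator by \citet{lee25} and \citet{zhang25}. Our departure from these works begins after \eqref{eq:lookahead}.

\paragraph{Flattened Predictors}
The distribution $q_t$ in \eqref{eq:tilt} is an exponential variant of the flattened predictor of \citet{grunwald10} and \citet{kotlowski10}. They reweight a maximum likelihood prediction by a quadratic factor to obtain optimal log-loss guarantees. We are not aware of an earlier use of this device to prove a confidence bound for \eqref{eq:update}.

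\paragraph{Optimistic Planning and Potential Arguments}
The determinant potential and the doubling rule come from \citet{abbasi11}. The second-order expansion behind Lemma~\ref{lem:polytope} is the one in \citet{cho24}, \citet{li24}, and \citet{park24}. Separating steps of small and large uncertainty resembles the warm-up tests of \citet{faury22} and \citet{lee25}, although here it occurs only in the analysis. Bounding a span by travel times goes back to \citet{jaksch10} and \citet{bartlett09}, and bounding the gain by a Bellman inequality is classical \citep{puterman94}. Our regret decompositions are condensed forms of those in \citet{zhou21} and \citet{park24}.

\section{Proofs for Section~\ref{sec:confidence}}\label{app:confidence}

\subsection{Properties of Multinomial Logistic Function Approximation}

\begin{lemma}\label{lem:softmax}
Fix $(s,a)$ and $\theta,\theta'\in\Theta$. Let $z=\varphi^\top(\theta'-\theta)$ and $c=\max_{s'\in\cS_{s,a}}|z(s')|$. Then:
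\begin{enumerate}
\item[(i)] $H(\theta')\preceq e^{2c}H(\theta)$.
\item[(ii)] $p_{\theta'}=p_\theta+p_\theta\cdot(z-\E_\theta z)+\xi$ for some vector $\xi$ with $\|\xi\|_1\le c^2$.
\item[(iii)] If $(s,a)=(s_t,a_t)$, then $\|\theta'-\theta\|^2_{H_t(\theta)}\le2\eta\left(\ell_t(\theta')-\ell_t(\theta)-\nabla\ell_t(\theta)^\top(\theta'-\theta)\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $p_{\theta'}=p_\theta e^z/\E_\theta e^z\le e^{2c}p_\theta$. Thus, any function $y$ satisfies
\[
\Var_{\theta'}y\le\E_{\theta'}(y-\E_\theta y)^2\le e^{2c}\Var_\theta y.
\]
Apply this to the linear functions of $\varphi$.

(ii) Along the segment $\vartheta=\theta+\alpha(\theta'-\theta)$, differentiation gives
\[
\frac{d}{d\alpha}p_\vartheta=p_\vartheta\cdot(z-\E_\vartheta z),\qquad
\frac{d^2}{d\alpha^2}p_\vartheta=p_\vartheta\cdot\left((z-\E_\vartheta z)^2-\Var_\vartheta z\right).
\]
The second derivative has $\ell_1$-norm at most $2\Var_\vartheta z\le2c^2$. Taylor's formula therefore gives $\|\xi\|_1\le\int_0^12c^2(1-\alpha)\,d\alpha=c^2$.

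(iii) Every real $x$ satisfies
\[
x^2\le(2+\max\{x,0\})(e^{-x}-1+x).
\]
For $x\le0$, this follows from the exponential series. For $x\ge0$, the right side minus the left side is $(2+x)e^{-x}-2+x$, which vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$.

Now take $x=\log(p_\theta/p_{\theta'})$, which equals $-z$ up to an additive constant. We have $\E_\theta e^{-x}=1$ and $x\le\log(1/p_{\theta'})\le\log\cU+2L_\theta L_\varphi=2\eta-2$. Hence,
\[
\|\theta'-\theta\|^2_{H_t(\theta)}=\Var_\theta x\le\E_\theta x^2\le2\eta\,\E_\theta[e^{-x}-1+x]=2\eta\,\E_\theta x.
\]
Since $x+z$ is constant, $\E_\theta x=x(s_{t+1})+z(s_{t+1})-\E_\theta z=\ell_t(\theta')-\ell_t(\theta)-\nabla\ell_t(\theta)^\top(\theta'-\theta)$.
\end{proof}

The only potential that we need is
\[
w_t=\tr\left(\Sigma_t^{-1}H_t(\hth_{t+1})\right).
\]

\begin{lemma}\label{lem:potential}
For all $t\ge0$, we have $\sum_{i=1}^t\log(1+w_i)\le\log\det(\Sigma_{t+1}/\lambda)\le\Gamma_t$ and $\sum_{i=1}^tw_i\le2\Gamma_t$.
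\end{lemma}

\begin{proof}
As $\det(I_d+A)\ge1+\tr A$ for $A\succeq0$, we have $\det\Sigma_{i+1}\ge(1+w_i)\det\Sigma_i$. This gives the first inequality. Since $\tr H_i(\theta)\le L_\varphi^2$, we have $\tr\Sigma_{t+1}\le d\lambda+tL_\varphi^2$, and the AM--GM inequality gives the second. Finally, $w_i\le L_\varphi^2/\lambda\le1$, so $w_i\le2\log(1+w_i)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ellipsoid}: Concentration of the Transition Core}

Let $u_t=\hth_t-\theta^*$. Fix $t\ge1$, and abbreviate
\[
v=\hth_{t+1}-\hth_t,\qquad g=\nabla\ell_t(\hth_t),\qquad H=H_t(\hth_t),\qquad
\Delta_t=\|u_{t+1}\|^2_{\Sigma_{t+1}}-\|u_t\|^2_{\Sigma_t}.
\]

\paragraph{Step 1: A deterministic bound on $\Delta_t$.}
The optimality condition of \eqref{eq:update} reads
\begin{equation}\label{eq:optimality}
(\eta g+\eta Hv+\Sigma_tv)^\top(\hth_{t+1}-\theta)\le0\qquad\text{for all }\theta\in\Theta.
\end{equation}
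Multiply the identity of Lemma~\ref{lem:softmax}(ii) by $\varphi_t$ and sum over $\cS_t$. This shows that
\[
\|\nabla\ell_t(\hth_{t+1})-g-Hv\|_2=\|\mu_t(\hth_{t+1})-\mu_t(\hth_t)-Hv\|_2\le L_\varphi^3\|v\|_2^2.
\]
Now take $\theta=\theta^*$ in \eqref{eq:optimality}. As $\|u_{t+1}\|_2\le2L_\theta$, we obtain
\begin{align*}
\|u_{t+1}\|^2_{\Sigma_t}-\|u_t\|^2_{\Sigma_t}
&=2v^\top\Sigma_tu_{t+1}-\|v\|^2_{\Sigma_t}\\
&\le-2\eta(g+Hv)^\top u_{t+1}-\|v\|^2_{\Sigma_t}\\
&\le-2\eta\nabla\ell_t(\hth_{t+1})^\top u_{t+1}+4\eta L_\theta L_\varphi^3\|v\|_2^2-\|v\|^2_{\Sigma_t}.
\end{align*}
Lemma~\ref{lem:softmax}(iii), applied with $\theta=\hth_{t+1}$ and $\theta'=\theta^*$, gives
\[
\|u_{t+1}\|^2_{H_t(\hth_{t+1})}\le2\eta\left(\ell_t(\theta^*)-\ell_t(\hth_{t+1})+\nabla\ell_t(\hth_{t+1})^\top u_{t+1}\right).
\]
When we add the last two displays, the gradient terms cancel. Since $4\eta L_\theta L_\varphi^3\le\lambda/2$ and $\Sigma_t\succeq\lambda I_d$, it follows that
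\begin{equation}\label{eq:lookahead}
\Delta_t\le2\eta\left(\ell_t(\theta^*)-\ell_t(\hth_{t+1})\right)-\tfrac12\|v\|^2_{\Sigma_t}.
\end{equation}
Convexity gives $\ell_t(\hth_{t+1})\ge\ell_t(\hth_t)+g^\top v$, and completing the square gives $-2\eta g^\top v-\frac12\|v\|^2_{\Sigma_t}\le2\eta^2\|g\|^2_{\Sigma_t^{-1}}$. Therefore,
\begin{equation}\label{eq:onestep}
\frac{\Delta_t}{2\eta}\le\ell_t(\theta^*)-\ell_t(\hth_t)+\eta\|g\|^2_{\Sigma_t^{-1}}.
\end{equation}

\paragraph{Step 2: Rewriting the bound as a likelihood ratio.}
For $s'\in\cS_t$, define
\begin{equation}\label{eq:tilt}
G_t(s')=\eta\|\varphi_t(s')-\mu_t(\hth_t)\|^2_{\Sigma_t^{-1}},\qquad
q_t(s')=\frac{p_{t,\hth_t}(s')\,e^{G_t(s')}}{Z_t},
\end{equation}
where $Z_t=\E_{\hth_t}e^{G_t}$. Then $q_t$ is an $\cF_t$-measurable probability distribution on $\cS_t$. The last term of \eqref{eq:onestep} is $G_t(s_{t+1})$, so \eqref{eq:onestep} says exactly that
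\begin{equation}\label{eq:ratio}
\frac{\Delta_t}{2\eta}\le\log\frac{q_t(s_{t+1})}{p_{t,\theta^*}(s_{t+1})}+\log Z_t.
\end{equation}

\paragraph{Step 3: The normalizing constant.}
Taking $\theta=\hth_t$ in \eqref{eq:optimality} gives $\lambda\|v\|_2^2\le-\eta g^\top v\le2\eta L_\varphi\|v\|_2$. Hence $|\varphi_t^\top v|\le2\eta L_\varphi^2/\lambda\le1/8$, and Lemma~\ref{lem:softmax}(i) yields $H\preceq e^{1/4}H_t(\hth_{t+1})$. Moreover, $0\le G_t\le4\eta L_\varphi^2/\lambda\le1/4$, so $e^{G_t}\le1+e^{1/4}G_t$. By \eqref{eq:fisher},
\[
Z_t\le1+e^{1/4}\eta\tr(\Sigma_t^{-1}H)\le1+2\eta w_t\le(1+w_t)^{2\eta},
\]
where we used $e^{1/2}\le2$ and Bernoulli's inequality.

\paragraph{Step 4: Summation.}
Given $\cF_i$, the state $s_{i+1}$ has distribution $p_{i,\theta^*}$. Thus, $M_t=\prod_{i=1}^tq_i(s_{i+1})/p_{i,\theta^*}(s_{i+1})$ is a nonnegative martingale with $M_0=1$. Sum \eqref{eq:ratio} over time, and use Step~3, Lemma~\ref{lem:potential}, and $\|u_1\|^2_{\Sigma_1}\le\lambda L_\theta^2$. For all $t\ge0$, we get
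\[
\|u_{t+1}\|^2_{\Sigma_{t+1}}\le\lambda L_\theta^2+2\eta\log M_t+4\eta^2\Gamma_t.
\]
Ville's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:polytope}: Confidence Polytope}

On $\cG$, we have $\|\theta^*-\hth_t\|_{\Sigma_t}\le b_{t-1}\le\beta_t$. For any $(s,a)$, Lemma~\ref{lem:softmax}(ii) and the Cauchy--Schwarz inequality give
\[
\|p_{\theta^*}-p_{\hth_t}\|_1\le\E_{\hth_t}\left|(\varphi-\mu(\hth_t))^\top(\theta^*-\hth_t)\right|+\max_{s'\in\cS_{s,a}}\left(\varphi(s')^\top(\theta^*-\hth_t)\right)^2\le B^{1,t}_{s,a}+B^{2,t}_{s,a}.
\]
Hence $p^*\in\cP_t$. \qed

\section{Proof of Theorem~\ref{thm:average}: The Average-Reward Setting}

Define $h_k(s)=\min\{D,\max V_k-V_k(s)\}$, which always lies in $[0,D]$. On $\cG$, Lemmas~\ref{lem:planning} and~\ref{lem:super} give $\spn(V_k)\le D$ and $J^*\le(1-\gamma)\max V_k$. In particular, $V_k=\max V_k-h_k$ on $\cG$. Substituting this into \eqref{eq:sub}, we obtain for $t$ in episode $k$ that
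\begin{align*}
J^*-r_t&\le h_k(s_t)-\gamma Ph_k(s_t,a_t)+D\varepsilon_t+\gamma^N\\
&\le\underbrace{h_k(s_t)-h_k(s_{t+1})}_{(a)}+\underbrace{h_k(s_{t+1})-Ph_k(s_t,a_t)}_{(b)}+D\varepsilon_t+(1-\gamma)D+\gamma^N.
\end{align*}
Sum over $t\le T$. Term $(a)$ telescopes within each episode and contributes at most $DK_T$. The function $h_k$ in use at time $t$ is $\cF_t$-measurable. By the Azuma--Hoeffding inequality, term $(b)$ therefore contributes at most $D\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$. Lemmas~\ref{lem:ellipsoid} and~\ref{lem:error} and a union bound now give the first claim.

For the stated $\gamma$ and $N$, we have $(1-\gamma)DT=\sqrt{dDT}\le dD\sqrt T$ and $T\gamma^N\le Te^{-(1-\gamma)N}\le dD\sqrt T$. This gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:discounted}: The Discounted-Reward Setting}

Let $R=1/(1-\gamma)$ and $X_{k,t}=V_k(s_t)-V_t^\pi(s_t)$, which always lies in $[-R,R]$. Since $a_t$ is determined by the history up to $s_t$, we have $V_t^\pi(s_t)=r_t+\gamma\E[V^\pi_{t+1}(s_{t+1})\mid\cF_t]$. Subtract this from \eqref{eq:sub}, and then subtract $\gamma X_{k,t}$ from both sides. On $\cG$, for $t$ in episode $k$, we obtain
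\[
(1-\gamma)X_{k,t}\le\gamma\underbrace{\left(X_{k,t+1}-X_{k,t}\right)}_{(a)}+\gamma\underbrace{\left(\E[X_{k,t+1}\mid\cF_t]-X_{k,t+1}\right)}_{(b)}+R\varepsilon_t+\gamma^N.
\]
Sum over $t\le T$. As $V_k\ge V^*$ by Lemma~\ref{lem:super}, the left side sums to at least $(1-\gamma)\regret(\pi,T)$. Term $(a)$ sums to at most $2RK_T$. By the Azuma--Hoeffding inequality, term $(b)$ sums to at most $2R\sqrt{T\log(1/\delta)/2}$ with probability at least $1-\delta$. By Lemmas~\ref{lem:ellipsoid} and~\ref{lem:error}, with probability at least $1-2\delta$,
\[
(1-\gamma)\regret(\pi,T)\le2RE_T+T\gamma^N.
\]
This is the first claim. The second follows because the stated $N$ gives $T\gamma^N\le d\sqrt T$. \qed

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:planning}: Discounted Extended Value Iteration}

The operator $\cL_k$ is monotone and satisfies $\cL_k(Q+c)=\cL_kQ+\gamma c$ for constants $c$. It also preserves the range $[0,1/(1-\gamma)]$, which gives the bounds on $V_k$. Since $\cL_kQ^{(0)}=Q^{(0)}-1+r$, we have $Q^{(0)}-1\le\cL_kQ^{(0)}\le Q^{(0)}$. Applying $\cL_k^N$ gives
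\[
Q_k-\gamma^N\le\cL_kQ_k\le Q_k.
\]
On $\cG$, Lemma~\ref{lem:polytope} gives $p^*\in\cP_{t_k}$, so $r+\gamma PV_k\le\cL_kQ_k\le Q_k$. This proves \eqref{eq:super}. For $t$ in episode $k$, we have $V_k(s_t)=Q_k(s_t,a_t)\le(\cL_kQ_k)(s_t,a_t)+\gamma^N$. Replacing the maximizing $p$ in $\cL_k$ by $p^*$ changes the expectation of $V_k$ by at most $\spn(V_k)\,\varepsilon_t$. This proves \eqref{eq:sub}. \qed

\subsection{Proof of Lemma~\ref{lem:super}: Optimism and the Span Bound}

Iterating \eqref{eq:super} along any policy and using $V\ge0$ shows that $V$ dominates the discounted value of that policy. Hence $V\ge V^*$.

Let $\rho=(1-\gamma)\max V\le1$. Then \eqref{eq:super} implies $r(s,a)+PV(s,a)\le V(s)+\rho$. Consequently, under any policy,
\[
Y_n=V(s_{n+1})+\sum_{t=1}^n(r_t-\rho)
\]
is a supermartingale with $Y_0=V(s_1)$. Dividing $\E Y_n\le V(s_1)$ by $n$ and letting $n\to\infty$ gives $J^*\le\rho$.

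For $s\ne s'$, start at $s$ and follow a policy that first reaches $s'$ after $\sigma$ steps, where $\E\sigma\le D$. Stop $Y$ at $n\wedge\sigma=\min\{n,\sigma\}$. Since $r_t-\rho\ge-1$, we get $\E V(s_{(n\wedge\sigma)+1})\le V(s)+D$. Letting $n\to\infty$ gives $V(s')\le V(s)+D$. \qed

\subsection{Proof of Lemma~\ref{lem:error}: Cumulative Error Bound}

The determinant more than doubles in each completed episode. Lemma~\ref{lem:potential} therefore gives $(K_T-1)\log2\le\Gamma_T$, and so $K_T\le1+2\Gamma_T$.

Now assume $\cG$, and fix a time $t\le T$ in episode $k$. Write
\[
\tau=t_k,\qquad\beta=\beta_T,\qquad m=\max_{s'\in\cS_t}\|\varphi_t(s')\|_{\Sigma_\tau^{-1}}.
\]
The eigenvalues of $\Sigma_\tau^{-1/2}\Sigma_t\Sigma_\tau^{-1/2}$ are at least $1$, and their product is at most $2$. Hence $\Sigma_t\preceq2\Sigma_\tau$, which gives
\begin{equation}\label{eq:stale}
\tr\left(\Sigma_\tau^{-1}H_t(\hth_{t+1})\right)\le2w_t.
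\end{equation}
We claim that
\begin{equation}\label{eq:cases}
\varepsilon_t\le\beta\sqrt{2e\,w_t}+16\beta^2m^2.
\end{equation}
If $\beta m>1/4$, then this holds because $\varepsilon_t\le1$. Suppose that $\beta m\le1/4$. Since $\Sigma_\tau\preceq\Sigma_{t+1}$,
\[
\|\hth_\tau-\hth_{t+1}\|_{\Sigma_\tau}\le\|\hth_\tau-\theta^*\|_{\Sigma_\tau}+\|\hth_{t+1}-\theta^*\|_{\Sigma_{t+1}}\le2\beta.
\]
Thus $|\varphi_t^\top(\hth_\tau-\hth_{t+1})|\le2\beta m\le1/2$, and Lemma~\ref{lem:softmax}(i) gives $H_t(\hth_\tau)\preceq eH_t(\hth_{t+1})$. As $p^*\in\cP_\tau$, we obtain
\[
\varepsilon_t\le B^{1,\tau}_{s_t,a_t}+B^{2,\tau}_{s_t,a_t}
\le\beta\sqrt{\tr\left(\Sigma_\tau^{-1}H_t(\hth_\tau)\right)}+3\beta^2m^2
\le\beta\sqrt{2e\,w_t}+3\beta^2m^2.
\]
The first step is the triangle inequality, the second uses Jensen's inequality and \eqref{eq:fisher}, and the third uses the Hessian comparison and \eqref{eq:stale}. This proves \eqref{eq:cases}.

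It remains to bound $m$. Being a covariance matrix, $H_t(\theta)$ can be written as
\[
H_t(\theta)=\frac12\sum_{s',s''\in\cS_t}p_{t,\theta}(s')\,p_{t,\theta}(s'')\left(\varphi_t(s')-\varphi_t(s'')\right)\left(\varphi_t(s')-\varphi_t(s'')\right)^\top.
\]
For a given $s'$, keep only the terms that pair it with the zero-feature state of Assumption~\ref{ass:zero}. Assumption~\ref{ass:kappa} then gives $H_t(\hth_{t+1})\succeq\kappa\,\varphi_t(s')\varphi_t(s')^\top$, so $\kappa m^2\le2w_t$ by \eqref{eq:stale}. Summing \eqref{eq:cases} and applying the Cauchy--Schwarz inequality and Lemma~\ref{lem:potential}, we conclude that
\[
\sum_{t=1}^T\varepsilon_t\le\beta\sqrt{2eT\sum_{t=1}^Tw_t}+\frac{32\beta^2}{\kappa}\sum_{t=1}^Tw_t\le4\beta\sqrt{T\Gamma_T}+\frac{64\beta^2\Gamma_T}{\kappa},
\]
which is the stated bound. \qed

\end{document}
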